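\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}\def\cI{\mathcal{I}}\def\cO{\mathcal{O}}
\def\cM{\mathcal{M}}\def\cV{\mathcal{V}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\Id{\mathrm{Id}}\def\Ent{\mathrm{Ent}}\def\KL{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Hyperplane Clustering with Outliers in Time $\exp(\tilde O(\sqrt D))$\\ Via Random Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for extracting a hyperplane of $\R^D$ from corrupted data require it to dominate the data, or require its points to follow a special distribution. RANSAC needs neither, but takes $\exp(\Theta(D))$ trials. We show that dominance can be manufactured at a cost of $\exp(\tilde O(\sqrt D))$. We give a polynomial-time random reweighting of an arbitrary dataset with the following property. For any hyperplane that holds a fixed fraction of the points, however small, the weights concentrate within distance $\delta$ of it with probability $\exp(-\tilde O(\sqrt{D\log(1/\delta)}))$, and they stay spread over many points. Two algorithms follow, each using $\exp(\tilde O(\sqrt D))$ points and time. The first recovers hyperplanes exactly from inliers in general position, provided that few outliers are superpolynomially close to them. The second allows arbitrary outliers and small noise, and needs only a weak spread condition on the inliers, which every slightly perturbed distribution satisfies. Neither assumes dominance or uniformity. In the underlying sampling guarantee, the exponent $\sqrt D$ is optimal.
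\end{abstract}

\section{Introduction}

\myparagraph{Hyperplane Clustering} Unions of hyperplanes model data in motion segmentation, point cloud analysis and hybrid system identification. A common strategy is to extract one hyperplane at a time. Its points are then a minority, and everything else acts as a set of highly structured outliers.

\myparagraph{Dominance and DPCP} Tsakiris and Vidal \cite{TV} analyzed this strategy for Dual Principal Component Pursuit (DPCP), which minimizes $\sum_j|b^\top x_j|$ over unit vectors $b$. They proved that the minimizer is a true normal under conditions on dominance, separation and uniformity. They also proposed reweighting the data so that the next hyperplane can be found. Their benchmark, RANSAC \cite{FB}, needs none of these conditions, but it takes about $\alpha^{-(D-1)}$ trials to find a hyperplane holding a fraction $\alpha$ of the data. This raises a question: \emph{can reweighting make an arbitrary hyperplane dominant in an arbitrary dataset, much faster than RANSAC finds it?}

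\myparagraph{Contributions} We answer affirmatively for every fixed $\alpha>0$ (Theorem \ref{thm:main}). Running RANSAC on the reweighted data replaces the exponent $D$ by $\tilde O(\sqrt{D\log(1/\delta)})$, where $\delta$ is a soft margin (Theorem \ref{thm:exact}). If the inliers are weakly spread, no margin is needed, noise is allowed, and the accuracy enters the running time only polylogarithmically (Theorem \ref{thm:list}). We know of no published $2^{o(D)}$-time algorithm in either setting. Theorem \ref{thm:lower} shows that no sampler improves on $\sqrt D$ for all datasets. The results are asymptotic, and recovery requires $\exp(\tilde O(\sqrt D))$ points.

\myparagraph{Notation} We write $[N]=\{1,\dots,N\}$ and $w(S)=\sum_{j\in S}w_j$. The norm $\|\cdot\|$ is Euclidean or spectral, and $P_{\cE}$ is the orthogonal projection onto $\cE$. Logarithms are natural, and $\tilde O$ hides powers of $\log D$ and functions of $\alpha$. Running times count exact real operations, including exponentials, logarithms, eigendecompositions and Gaussian draws.

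\myparagraph{Paper Organization} Earlier work is discussed in \S\ref{sec:prior}. The results are stated in \S\ref{sec:theory} and proved in \S\ref{sec:proofs}. The recovery algorithms are listed in \S\ref{sec:alg}, and standard facts in Appendix \ref{app}.

\section{Prior Art}\label{sec:prior}

\myparagraph{DPCP and Algebraic Subspace Clustering} The analysis of \cite{TV} was refined in \cite{Ding}, still under a dominance condition. The algebraic method \cite{VMS} recovers $n$ hyperplanes in time $D^{O(n)}$, but requires every point to lie on one of them.

\myparagraph{Robust Subspace Recovery} Hardt and Moitra \cite{HM} recover a $d$-dimensional subspace from points in general position when $\alpha>d/D$. For a hyperplane this allows an outlier fraction of only $1/D$. With randomly perturbed outliers, \cite{BCPV} reaches $\alpha\gtrsim(d/D)^\ell$ in time $D^{O(\ell)}$, which gives no constant $\alpha$ for hyperplanes unless $\ell=\Omega(D)$.

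\myparagraph{Gaussian Mixtures} For standard Gaussian clusters without outliers, there are algorithms that are subexponential \cite{CLS} and quasi-polynomial \cite{DK} in the number of hyperplanes. Mixtures of Gaussian linear regressions can now be learned in polynomial time \cite{MLR}. These methods use the exact form of the distribution.

\myparagraph{List Decoding} Sum-of-squares methods tolerate a majority of arbitrary outliers when the inliers are \emph{certifiably} anti-concentrated \cite{KKK,RY,BK}. Such certificates were obtained for special families of distributions; see \cite{BKRTV}. Theorem \ref{thm:list} is slower than these methods but needs no certificate.

\myparagraph{Low-Rank Matrices} The exponent $\sqrt D$ appears in Lovett's work on the log-rank conjecture \cite{Lov} and in the study of point--hyperplane incidences \cite{SS,HMST}. There the hyperplanes are given, whereas we must find one. The example in Theorem \ref{thm:lower} is a variant of the set disjointness example used in these works.

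\myparagraph{Sources of the Techniques} Our first move is a step of Eldan's stochastic localization \cite{El}. Gaussian vectors that bias a sample at cost $\exp(\tilde O(\sqrt D))$ are used by Rothvoss \cite{Ro}, by Barak, Kothari and Steurer \cite{BKS}, and, closest to our use, by Alman, Patel and Servedio \cite{APS} for learning from labeled data. Such a bias favors one \emph{side} of a hyperplane. Our difficulty is to favor the hyperplane itself, without labels. We also use random contractions of third moments, as in tensor decomposition \cite{MSS}, and a trade of entropy against covariance in the spirit of \cite{El2}.

\section{Theoretical Contributions}\label{sec:theory}

\subsection{Data model and the random reweighting}\label{sec:moves}

The data are arbitrary points $x_1,\dots,x_N\in\R^D$. We seek the hyperplanes $\cH=b^\perp$ that contain, or nearly contain, $\alpha N$ of them. These may be the members of an arrangement, with any number of further outliers.

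The procedure \textsc{Reweight} starts from $w=(1,\dots,1)$. At each step it chooses uniformly among stopping and the three moves below. Let $p=w/w([N])$, and let $\bar x$ and $\Sigma$ be the mean and covariance of the data under $p$. Put $y_j=\Sigma^{-1/2}(x_j-\bar x)$, using the pseudoinverse if necessary. To \emph{draw a cell} of a partition means to pick one with probability proportional to its weight and to set all weights outside it to zero.

\myparagraph{Tilt} Draw $g\sim\mathcal N(0,\Id)$ and multiply each $w_j$ by $f_j(g)=\exp\big(g^\top y_j/\sqrt D-\|y_j\|^2/(2D)\big)$.

\myparagraph{Trim} Partition the points according to whether $\|y_j\|^2\le D\log D$, and draw a cell.

\myparagraph{Split} Draw $\Lambda$ uniformly from $[D]$ and put $\theta=\Lambda/\sqrt D$. For a cell $S$ of positive weight, let $\E_S$ and $\Cov_S$ refer to $p$ conditioned on $S$. Define
\[
B_S=\Cov_S(y)+D^{-2}\Id,\qquad z=B_S^{-1/2}(y-\E_Sy),\qquad T_S(d)=\E_S[(d^\top z)zz^\top].
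\]
Let $d_S$ be a unit vector maximizing $\|T_S(d)\|_F$, which is a singular vector computation, and let $\Gamma_S$ be the maximum.
\begin{enumerate}
\item Start from a single cell. While cutting some cell $S$ in two by an inequality $d_S^\top z>\tau$ strictly decreases
\begin{equation}\label{eq:F}
\textstyle\sum_S p(S)\big(\log\det B_S+\Lambda\log\frac1{p(S)}\big),
\end{equation}
make such a cut. Then draw a cell $S$.
\item Draw $g\sim\mathcal N(0,\sigma^2\Id)$ with $\sigma=\theta/(\Gamma_S\sqrt{8\log 2D})$. Let $P$ project onto the eigenvectors of $T_S(g)$ whose eigenvalues exceed $2\theta$ in absolute value. Draw a uniform unit vector $\xi$ in the range of $P$. (Take $g=0$ if $\Gamma_S=0$, and $\xi=0$ if $P=0$.)
\item Partition $S$ by the value of $\lfloor D\,\xi^\top z\rfloor$, and draw a cell.
\end{enumerate}
There are fewer than $N$ cuts, so \textsc{Reweight} takes expected time $\mathrm{poly}(N,D)$. It has no parameters.

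\subsection{Theoretical analysis of the reweighting}

Fix $\alpha\in(0,1)$. The next three theorems hold for $D\ge D_\alpha$ and $e^{-D}\le\delta\le1/2$, with
\begin{equation}\label{eq:k}
k=C_\alpha\sqrt{D\log(1/\delta)}\,\log^{11}D .
\end{equation}
The constants $C_\alpha$ and $D_\alpha$ depend only on $\alpha$. They come partly from a compactness argument, and we do not estimate them.

\begin{thm}\label{thm:main}
Let $b\in\R^D$ satisfy $|b^\top x_j|\le1$ for all $j$. Let $\cI$ be a set of at least $\alpha N$ indices with $|b^\top x_j|\le\delta/D^3$, and let $\cO\subset[N]$ be any set. With probability at least $e^{-k}$, the output of \textsc{Reweight} can be scaled so that $w(\cI)=1$ and
\begin{enumerate}
\item $\sum_{j\in[N]}w_j(b^\top x_j)^2\le\delta^2/D$;
\item $w(S)\le1/2$ for every $S\subset\cI$ with $|S|\le e^{-k}N$;
\item $w(\cO)\le10|\cO|/|\cI|$.
\end{enumerate}
\end{thm}

Thus the inliers outweigh, by a factor $D$, all points with residual at least $\delta$. Here is the idea. A lucky sequence of tilts multiplies the law of the residual $r=b^\top x$ by $e^{sr}$. A lucky split reduces the variance of $r$ whenever its law is skewed. Both kinds of luck have probability $\exp(-\tilde O(\sqrt D))$. We can therefore make progress unless all exponential tilts of the law have zero skewness. But then the law is Gaussian, and a nondegenerate Gaussian has no atom, whereas the inliers form one. Much of the proof is needed because tilting amplifies heavy tails.

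\subsection{Theoretical analysis of hyperplane recovery}

A \emph{trial} runs \textsc{Reweight}, draws $4D$ points independently with probabilities proportional to $w$, and returns their span.

\begin{thm}\label{thm:exact}
Let $\cH=b^\perp$ be a hyperplane containing at least $\alpha N$ points, with $|b^\top x_j|\le1$ for all $j$. Suppose that at most $N/\sqrt D$ points satisfy $0<|b^\top x_j|<\delta$.
\begin{enumerate}
\item With probability at least $e^{-k}$, a trial returns a subspace of $\cH$ containing more than $e^{-k}N$ points.
\item If $N\ge De^k$ and any $D-1$ data points on $\cH$ are linearly independent, this subspace is $\cH$. With probability $0.99$, $O(ke^k)$ trials find all such hyperplanes.
\end{enumerate}
\end{thm}

If the outliers have polynomially bounded density near $\cH$, then $\delta=D^{-O(1)}$ and $k=\tilde O(\sqrt D)$. The bound remains $2^{o(D)}$ even for $\delta=\exp(-D^{0.99})$. Alternatively, all conditions on the outliers can be dropped in exchange for a quantitative form of general position.

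\begin{dfn}
A set $\cI\subset[N]$ is \emph{$(\lambda,m)$-spread along} $\cH$ if, for every subspace $\cE\subset\cH$ with $1\le\dim\cE\le m$, at most $(\alpha/4)^{\dim\cE}|\cI|$ of its points satisfy $\|P_\cE x_j\|\le\lambda$.
\end{dfn}

\begin{thm}\label{thm:list}
Let $\|x_j\|\le1$ for all $j$, and let $\lambda,\varepsilon\in(0,1)$. Put $\delta=\lambda^2/500$ and $m=\lceil k\rceil$, and suppose $m<D$. Algorithm 2 returns at most $2/\alpha$ unit vectors in expected time $e^{O(k\log(2/\lambda))}\,\mathrm{poly}(N,D,\log(1/\varepsilon))$. Suppose that $b$ is a unit vector, and that a set $\cI$ of at least $\alpha N$ points lies within $\varepsilon\delta/D^3$ of $b^\perp$ and is $(\lambda,m)$-spread along it. Then with probability $0.99$, one of the returned vectors is within $\varepsilon$ of $\pm b$.
\end{thm}

For example, take any distribution on $\cH$ and add an independent uniform vector from the ball of $\cH$ of radius $D^{-O(1)}$. The event $\|P_\cE x\|\le\lambda$ then has probability at most $(D^{O(1)}\lambda)^{\dim\cE}$. These events have VC dimension $O(D^2)$. So a sample of size $\exp(\tilde O(\sqrt D))$ is spread with $\lambda=D^{-O(1)}$, and the running time is $\exp(\tilde O(\sqrt D))$. Without noise the clustering is exact once $2\varepsilon$ is below the least nonzero residual, since the $\varepsilon$-slab of the returned vector then contains only the points of $\cH$.

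\begin{thm}\label{thm:lower}
Let $D\ge4$ be a square, $\alpha=1/4$ and $\delta=1/\sqrt D$. There is a dataset on which no random subspace, however it is computed, satisfies part 1 of Theorem \ref{thm:exact} for all admissible $b$ with $k<\sqrt D\log2$.
\end{thm}

This is a statement about sampling. It is not a computational lower bound for data in general position.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries on guided runs}

Fix $b$ and $\cI$, and let $r_j=b^\top x_j$. For a weight vector $\pi\ge0$, write $\pi[f]=\sum_j\pi_jf_j$ and $\pi^s_j=e^{sr_j}\pi_j$. Define
\[
Z=\pi[1],\quad a=\pi[r]/Z,\quad W=\pi[r^2],\quad V=\pi[(r-a)^2],\quad v=V/Z,\quad\mu_i=\pi[(r-a)^i].
\]
An argument, as in $V(s)$, means evaluation at $\pi^s$. Differentiating in $s$ gives
\[
(\log Z)'=a,\qquad a'=v,\qquad v'=\mu_3/Z,\qquad V'=\pi^s[(r-a)^2r].
\]
The functions $Z(s)$ and $W(s)$ are convex. Since $V=\min_c\pi[(r-c)^2]$, it is concave, increasing and homogeneous as a function of $\pi$.

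A \emph{decomposition} of $\pi$ is a representation $\pi=\int\tilde\pi\,d\rho(\tilde\pi)$ by weight vectors. Examples are a partition into cells, and a random vector with mean $\pi$. Its \emph{gain} is $G=V(\pi)-\int V(\tilde\pi)\,d\rho$. Tilting every piece gives a decomposition of $\pi^s$, with gain $G(s)$.

\begin{lem}\label{lem:dec}
Every decomposition satisfies $G\ge0$, $\int\mu_4(\tilde\pi)\,d\rho\le16\mu_4$, and
\[
\Big|\mu_3-\int\mu_3(\tilde\pi)\,d\rho\Big|\le7\sqrt{G\mu_4},\qquad|G'(s)|\le8\sqrt{\pi^s[r^4]\,W(s)}.
\]
\end{lem}
\begin{proof}
Give the pairs $(\tilde\pi,j)$ the measure $\tilde\pi_j\,d\rho$. Let $Y=r-a$, let $\bar Y$ be its conditional mean given $\tilde\pi$, and put $Y_0=Y-\bar Y$. Then $G=\|\bar Y\|_2^2$ and $\|Y_0\|_4\le2\|Y\|_4$. Apply Cauchy--Schwarz to $Y^3-Y_0^3=\bar Y(Y^2+YY_0+Y_0^2)$ to get the bound on $\mu_3$. Finally, $|V'|\le\sqrt{\mu_4W}\le4\sqrt{\pi^s[r^4]W}$ holds for $\pi$ and for every piece. Integrate this over the pieces, using Cauchy--Schwarz.
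\end{proof}

We compare the law $\mathbb P$ of the choices of \textsc{Reweight} with a \emph{guided} law $\mathbb Q$, which depends on $b$ and $\cI$. Under $\mathbb Q$, the type of each move is determined by the past, and each tilt carries a real parameter $s$. The sum $u$ of these parameters so far is the \emph{net tilt}. The \emph{state} $\pi$ is the multiple of $w$ for which $\nu:=\pi^{-u}|_\cI$ is a probability vector. Put $\Ent(\nu)=\sum_j\nu_j\log(|\cI|\nu_j)$.

The \emph{cost} of a move is the relative entropy of its guided law with respect to its true law, plus the expected increase of $\Ent(\nu)$. It includes $\log4$ for the type of the move. The cost of a run is the expected sum of the costs of its moves. By the chain rule, a complete run of finite expected length has cost
\begin{equation}\label{eq:cost}
\KL(\mathbb Q\,\|\,\mathbb P)+\E\,\Ent(\nu_{\rm final}).
\end{equation}
Expectations and probabilities refer to $\mathbb Q$ until the end of \S\ref{sec:mainproof}.

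Whenever a cell is drawn, the guide picks $S$ with probability $\nu(S)$. This costs $\sum_S\nu(S)\log(1/p(S))$. The new state is $\pi1_S/\nu(S)$, whose mean is at most $\pi$ coordinatewise.

\myparagraph{Standing assumptions} Up to and including Lemma \ref{lem:round}, we assume that $|r_j|\le1/D$ on $\cI$. In each lemma, the positive constants $c,C$ depend only on its fixed parameters $K,\epsilon,\zeta$, and $D$ is large in terms of these. Every vector $\pi^s$ that occurs will have $|u+s|\le10$. Hence $\nu/2\le\pi^s\le2\nu$ on $\cI$, so $Z\ge1/2$ and $V\ge\frac12(|a|-1/D)_+^2$. With $W=V+Za^2$, this gives
\begin{equation}\label{eq:atom}
|a|\le\sqrt{2V}+1/D,\qquad W\le6Z(V+D^{-2}).
\end{equation}

\subsection{Analysis of the moves}

\begin{lem}\label{lem:tilt}
There is a guided tilt with parameter $s$ that costs at most $C(Z+Ds^2V)$ and whose new state has mean $\pi^s$.
\end{lem}
\begin{proof}
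Let $\beta=\Sigma^{1/2}b$, so that $\|\beta\|^2=v$ and $\beta^\top y_j=r_j-a$ on the support of $\pi$. Let $\varphi$ be the density of $\mathcal N(s\sqrt D\beta,\Id)$. The guide picks a hidden index $j\sim\nu$ and draws $g$ from the density
\[
\varphi(g-y_j/\sqrt D)=e^{-s(r_j-a)}f_j(g)\varphi(g).
\]
So $g$ has density $e^{sa}n(g)\varphi(g)$, where $n(g)=\sum_{j\in\cI}\nu_je^{-sr_j}f_j(g)$. The new state has coordinates $\pi_jf_j(g)/n(g)$, with mean $\pi_je^{sa}\int f_j\varphi=\pi_je^{sr_j}$.

The new $\nu$ is the posterior of the hidden index, so the expected increase of $\Ent$ is the mutual information between $j$ and $g$. The cost is therefore
\[
\log4+\tfrac12\textstyle\sum_j\nu_j\|y_j/\sqrt D+s\sqrt D\beta\|^2\le\log4+2Z+Ds^2v,
\]
using $\nu\le2\pi$ and $\pi[\|y\|^2]\le ZD$.
\end{proof}

Two consequences will be used throughout. First, along any guided run, \emph{every nonnegative, concave, increasing function of $\pi^{-u}$ is a supermartingale}. Second, tilting by $s$ in $n$ equal steps costs at most
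\begin{equation}\label{eq:long}
C\textstyle\sum_{i=0}^{n-1}\big(Z(is/n)+D(s/n)^2V(is/n)\big).
\end{equation}

\begin{lem}\label{lem:reg}
When the cutting in a split ends, $\sum_Sp(S)\log\frac1{p(S)}\le3(D/\Lambda)\log D$, and every cell has $\Gamma_S^2\le C\Lambda\log^3D$.
\end{lem}
\begin{proof}
The quantity \eqref{eq:F} starts below $D\log2$, and always $\log\det B_S\ge-2D\log D$. This proves the first claim.

Fix a final cell $S$ and let $U=d_S^\top z$. Let $E$ be the event $\{U>\tau\}$ or its complement, with conditional probability $p_E\in(0,1)$. Put $Q_E=\E_S[zz^\top\mid E]+D^{-2}B_S^{-1}$. Then
\[
p_EQ_E+(1-p_E)Q_{E^c}=\Id,\qquad Q_E\succeq B_S^{-1/2}B_EB_S^{-1/2}.
\]
Let $\psi(Q)=\tr Q-D-\log\det Q\ge0$, and let $h_2$ be the binary entropy. Since the cut does not decrease \eqref{eq:F},
\begin{equation}\label{eq:stable}
p_E\,\psi(Q_E)+(1-p_E)\,\psi(Q_{E^c})\le\Lambda h_2(p_E).
\end{equation}
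On the side of probability at least $1/2$ we have $Q\preceq2\Id$, so $\psi(Q)\ge\|Q-\Id\|_F^2/4$. Thus the matrix
\[
\Cov_S(1_E,zz^\top)=p_E(Q_E-\Id)=-(1-p_E)(Q_{E^c}-\Id)
\]
has Frobenius norm at most $2\sqrt{\Lambda h_2(p_E)}$. Since $\E_SU=0$, we have $T_S(d_S)=\int_\R\Cov_S(1_{U>\tau},zz^\top)\,d\tau$. Hence
\[
\Gamma_S\le2\sqrt\Lambda\int_\R\sqrt{h_2(p_\tau)}\,d\tau,
\]
where $p_\tau$ is the probability of the side $E$ on which $|U|\ge|\tau|$.

As $p_\tau\le\tau^{-2}$ and $h_2(p)\le p\log(e/p)$, the range $|\tau|\le D$ contributes $O(\log^{3/2}D)$ to the integral. If $|\tau|>D$ and $p_\tau>0$, then $\psi(Q_E)\ge\frac12\tr Q_E-D\ge\tau^2/4$. By \eqref{eq:stable} and $\Lambda\le D$, we get $p_\tau\le e^{1-|\tau|/4}$. So this range contributes $O(1)$.
\end{proof}

\begin{lem}\label{lem:split}
Suppose $V>0$. For every $\vartheta>0$ there is a guided split of cost at most $C(Z+\sqrt{DZV}/\vartheta)\log^4D$. It draws a cell from a random partition whose gain always satisfies
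\[
|\mu_3|\le6\vartheta V+C\sqrt{\mu_4(G+V/D)}.
\]
\end{lem}
\begin{proof}
The guide takes $\Lambda=\min\{D,\lceil\vartheta\sqrt{D/v}\rceil\}$, at cost $\log D$. Write $Y=(r-a)/\sqrt v=n^\top y$, where $n$ is a unit vector. In a cell $S$ of step 1, put
\[
\beta=B_S^{1/2}n,\qquad Y_S=Y-\E_SY=\beta^\top z,\qquad M=T_S(\beta).
\]
Then $\sum_Sp(S)\|\beta\|^2\le1+D^{-2}\le2$. In step 2, the guide conditions first $g$, and then $\xi$, on
\begin{equation}\label{eq:lucky}
\|T_S(g)-M\|\le\theta,\qquad\xi^\top\beta\ge\|P\beta\|/2.
\end{equation}
Imagine these choices made in every cell. Step 3 then defines the random partition.

\emph{Cost.} Let $T_i$ be $T_S$ applied to the $i$-th basis vector. By symmetry of third moments, $d^\top(\sum_iT_i^2)d=\|T_S(d)\|_F^2\le\Gamma_S^2$ for unit $d$. Lemma \ref{lem:facts}(a) and Markov's inequality show that the unconditioned $g$ has $\|T_S(g)\|\le\theta$ with probability at least $1/2$. By Lemma \ref{lem:facts}(b), the first conditioning costs at most $\log2+\|\beta\|^2/(2\sigma^2)$. Weyl's inequality then gives
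\[
\operatorname{rank}P\le\|M\|_F^2/\theta^2\le\Gamma_S^2\|\beta\|^2/\theta^2.
\]
By Lemma \ref{lem:facts}(c), the second conditioning costs at most $\log3\cdot\operatorname{rank}P$. By Lemma \ref{lem:reg}, the two together cost at most $1+C\|\beta\|^2(D/\Lambda)\log^4D$.

The partition of step 1 has entropy at most $3(D/\Lambda)\log D$. That of step 3 has entropy $O(\log D)$, since it is given by an integer with mean absolute value at most $D+1$. As $\nu\le2Zp$, the total cost is at most $CZ(D/\Lambda)\log^4D$, which is within the stated bound.

\emph{Gain.} We have $\|M(\Id-P)\|\le3\theta$ and $\beta^\top MP\beta=\E_S[Y_S^2\,(P\beta)^\top z]$. Since $\E_Szz^\top\preceq\Id$,
\begin{equation}\label{eq:skew}
|\E_SY_S^3|=|\beta^\top M\beta|\le3\theta\|\beta\|^2+(\E_SY_S^4)^{1/2}\|P\beta\|.
\end{equation}
The vector $\E_S[Y_Sz]=\beta-D^{-2}B_S^{-1/2}n$ is within $1/D$ of $\beta$. So \eqref{eq:lucky} gives $\E_S[Y_S\,\xi^\top z]\ge\|P\beta\|/2-1/D$. Let $G_S$ be the variance of the conditional mean of $Y_S$ given the cell of step 3. On each such cell $\xi^\top z$ varies by at most $1/D$, so $\E_S[Y_S\,\xi^\top z]\le\sqrt{G_S}+\|\beta\|/D$. Therefore
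\[
\|P\beta\|\le2\sqrt{G_S}+2(1+\|\beta\|)/D,\qquad\textstyle\sum_Sp(S)G_S\le G/V.
\]
Average \eqref{eq:skew} over $S$ using Cauchy--Schwarz, and apply Lemma \ref{lem:dec} to the partition of step 1. This yields
\[
|p[Y^3]|\le6\theta+C\sqrt{p[Y^4]}\,\big(\sqrt{G/V}+1/D\big).
\]
Finally, use $\theta\le\vartheta/\sqrt v+1/\sqrt D$ and $p[Y^4]\ge1$, and multiply by $V\sqrt v$.
\end{proof}

The next lemma combines the two moves. We call its run an \emph{excursion}.

\begin{lem}\label{lem:exc}
Fix $K\ge1$. Let $t>0$, $|s_0|\le2t$ and $V_0=V(s_0)>0$. Suppose that $Z(s)\le K$ and $W(s)\le KV_0$ on the smallest interval containing $0$ and $s_0\pm t$, and that
\[
|v'(s_0)|\ge v(s_0)/(Kt\log D).
\]
Then some guided run of net tilt zero and cost at most $C(1+t\sqrt{DV_0})\log^5D$ decreases $\int_{s_0-t}^{s_0}V(s)\,ds$, in expectation, by at least $ctV_0/\log^4D$.
\end{lem}
\begin{proof}
Tilt by $s_0$ in $\lceil1+t\sqrt{DV_0}\rceil$ steps. Split with $\vartheta=1/(12Kt\log D)$, unless the variance is already zero. Tilt back in the same number of steps. The cost follows from \eqref{eq:long}, Lemma \ref{lem:split} and the supermartingale property.

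The first two stages define a decomposition of $\pi^{s_0}$. Its gain $G$ is the gain of the tilts plus the expected gain of the split. By hypothesis $|\mu_3(s_0)|\ge12\vartheta V_0$. Apply Lemma \ref{lem:dec} to the tilts and average Lemma \ref{lem:split}, to obtain
\[
12\vartheta V_0\le6\vartheta V_0+C\sqrt{\mu_4(s_0)(G+V_0/D)}.
\]
For $|s-s_0|\le t/2$ we have $r^4e^{sr}\le Ct^{-2}r^2(e^{(s_0+t)r}+e^{(s_0-t)r})$. So $\pi^s[r^4]$ and $\mu_4(s_0)$ are at most $CV_0/t^2$. It follows that $G\ge cV_0/\log^2D$.

By Lemma \ref{lem:dec}, the gain is $(CV_0/t)$-Lipschitz in $s$ on this range. Its integral over $[s_0-t,s_0]$ is thus at least $ctV_0/\log^4D$. The expected decrease of each $V(s)$ is at least the gain at $s$, because cells with $\nu(S)=0$ are discarded.
\end{proof}

\subsection{Halving the scale of the residuals}

Let $\cM=\pi[r^2e^{|r|}]$, and let $q\in[1/D,1]$. The parameter $q$ measures the weight of the outliers at the current scale, and no constant depends on it. All runs in this subsection start and end at net tilt zero.

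\begin{lem}\label{lem:bulk}
Fix $K\ge1$ and $\epsilon\in(0,1)$. Suppose that
\begin{equation}\label{eq:tame}
Z\le K,\qquad\cM\le Kq,\qquad\pi(|r|>1/D)\le Kq.
\end{equation}
Then a guided run of cost $C\sqrt{qD}\log^9D$ reaches $W\le\epsilon q$ with probability at least $1-\epsilon$.
\end{lem}
\begin{proof}
Call a state \emph{active} if $W>\epsilon q$ and \eqref{eq:tame} holds with $3K/\epsilon$ in place of $K$. For an active state and $|s|\le1/2$, we have $Z(s)\le eZ+\cM\le C$ and $W(s)\le Cq$. Also $W(s)\ge W(0)^2/W(-s)\ge cq$, so $V(s)\ge cq$ by \eqref{eq:atom}.

We claim that $\max_{|s|\le1/4}|v'(s)|\ge cq$ for active states. Otherwise there is a sequence of them with $D\to\infty$ and $\max_{|s|\le1/4}|v'(s)|/q\to0$. Pass to a subsequence along which $q\to q_*$ and the distributions of $r$ under $\pi$ and under $r^2\pi/q$ converge weakly, to $\pi_*$ and $\omega$. The bound on $\cM$ gives tightness, and also convergence of the integrals of $r^ie^{sr}$ for $|s|\le1/4$. The inliers give $\pi_*(\{0\})\ge1/2$. Moreover $\omega(\R)\ge\epsilon$, and $\omega(\{0\})=0$ because $\pi[r^2;|r|\le\eta]\le Cq(\eta^2+1/D)$ for every $\eta>0$.

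If $q_*>0$, then $\log\int e^{sr}d\pi_*$ has zero third derivative near $0$. So $\pi_*$ is a multiple of a Gaussian, which is nondegenerate since $r^2\pi_*=q_*\omega$. This contradicts the atom at $0$.

If $q_*=0$, note that
\[
\pi^s[|r|]\le Z(s)/D+\sqrt{\pi(|r|>1/D)\,W(2s)}\le Cq.
\]
Hence $a(s)=O(q)$ and $\mu_3(s)/q\to\int re^{sr}d\omega$. This limit is strictly increasing in $s$, yet it vanishes on an interval. The claim follows.

Lemma \ref{lem:exc} thus applies to every active state, with $t=1/4$. Make excursions until the state is not active. Each costs $C\sqrt{qD}\log^5D$ and decreases $\int_{-1/2}^{1/2}V$ by $cq/\log^4D$ in expectation. This integral starts below $Kq$, so the expected number of excursions is $O(\log^4D)$. By Markov's inequality, each of the three relaxed bounds fails at the end with probability at most $\epsilon/3$.
\end{proof}

Small variance does not control the far tails. To remove them, we tilt steadily forward and make an excursion whenever a tail begins to affect the variance. Distant tails need many excursions, but these are short and cheap. Put $R_\pm=\pi[r^2e^{2|r|};\pm r>0]$.

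\begin{lem}\label{lem:sweep}
For all $K\ge1$ and $\zeta\in(0,1)$ there is $\epsilon\in(0,1)$ with the following property. If $Z\le K$, $\cM\le Kq$ and $W\le\epsilon q$, then after some guided run of cost $C\sqrt{qD}\log^{10}D$ we have $\E\min\{1,R_+/q\}\le\zeta$. The same holds for $R_-$.
\end{lem}
\begin{proof}
By symmetry we treat $R_+$. Set
\[
K_1=\frac{4e^8K}\zeta,\qquad A=1620K_1^2,\qquad\phi=\min\Big\{\frac1{eA},\frac\zeta{216K_1}\Big\},\qquad h=\frac1{8\sqrt{qD\log D}}.
\]
Then $1/D\le h\le1/8$. First trim, at cost $C$, and give up if the outer cell is drawn. This has probability at most $2K/\log D\le\zeta/4$. On the inner cell, $|r|\le|a|+\sqrt{vD\log D}\le1/h$, because $a^2+v=W/Z\le2q$. From now on, changing $s$ by at most $h$ changes $Z(s)$ and $V(s)$ by a factor at most $e$.

For the current state and net tilt $u$, define
\[
\Phi=\sqrt\epsilon\,q+\int_{-u-1/2}^0V(s)\,ds\ \ge D^{-2}.
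\]
Initially $\E\Phi\le(1+\sqrt K)\sqrt\epsilon\,q$, since before trimming $V(s)\le\sqrt{W\cM}$ for $|s|\le1/2$. We iterate while $u<3$, $\Phi\le\phi q$ and $Z(0)\le K_1$. Under the last two conditions, \eqref{eq:atom} gives $\int_{-1/2}^0|a|\le1$, and hence
\begin{equation}\label{eq:window}
Z(s)\le3K_1,\qquad W(s)\le18K_1(V(s)+\Phi)\qquad(-1/2\le s\le h).
\end{equation}

\emph{Case 1: $V(0)\le A\Phi$.} Tilt by $h$, at cost $C$. On $[0,h]$ we have $V\le eA\Phi\le q$, and so $|a|\le2$. In expectation, $\Phi$ grows by a factor at most $1+eAh$, hence by at most $hq$. Likewise $Z(0)$ grows by a factor at most $e^{2h}$.

\emph{Case 2: $V(0)>A\Phi$.} Let $t_*$ maximize $v(-t)(t+h)^{1/\log D}$ over $t\in[0,1/4]$, and put $V_0=V(-t_*)$. The second factor lies in $[1/e,1]$. So $V(-t)\le18K_1V_0$ on $[0,1/4]$, and in particular $V_0>90K_1\Phi$. For $t\in[1/8,1/4]$, convexity and \eqref{eq:window} give
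\[
V(-t)\le W(-t)\le4\int_{-t-1/8}^{-t+1/8}W\le90K_1\Phi.
\]
Therefore $t_*<1/8$. The right derivative at the maximum is nonpositive, which means
\[
v'(-t_*)\ge v(-t_*)/((t_*+h)\log D).
\]
Take $s_0=-t_*$ and $t=(t_*+h)/2$. The interval in Lemma \ref{lem:exc} lies in $[-1/4,h]$, where $Z\le C$ and $W\le CV_0$. Make this excursion. Since $t\ge h/2$ and $V_0\ge\sqrt\epsilon\,q$, the ratio of its cost to the expected decrease of $\Phi$ is at most
\[
C\big(1/(tV_0)+\sqrt{D/V_0}\big)\log^9D\le C\sqrt{D/q}\,\log^{10}D.
\]

\emph{Cost of the loop.} Case 1 occurs at most $4/h$ times. The total expected decrease of $\Phi$ in Case 2 is therefore at most $Cq$. So the loop has finite expected length and costs $C\sqrt{qD}\log^{10}D$.

\emph{Outcome.} Along the iterations, $e^{-2u}Z(0)$ and $e^{-eAu}\Phi$ are supermartingales, and $u\le4$. The loop thus ends with $Z(0)>K_1$ with probability at most $\zeta/4$. If $\epsilon$ is small enough, it ends with $\Phi>\phi q$ with probability at most $\zeta/4$. Otherwise $u\ge3$, and some $s\in[-1/2,0]$ has $V(s)\le2\Phi$. As $u+s\ge2$, \eqref{eq:window} gives
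\[
R_+(\pi^{-u})\le W(s)\le54K_1\phi q\le\zeta q/4.
\]
Altogether, $\E\min\{1,R_+(\pi^{-u})/q\}\le\zeta$.

\emph{Return.} However the loop ended, tilt back to $u=0$ in steps of $-h$. The last bound persists by the supermartingale property. By \eqref{eq:long}, the return costs at most $Ch^{-1}(Z(0)+Z(-u))+CDh\Phi$. Here $\E Z(0)\le C$, $\E Z(-u)\le K$ and $\E\Phi\le Cq$, so the expected cost is $C/h$.
\end{proof}

\begin{lem}\label{lem:round}
Under \eqref{eq:tame}, a guided run of cost $C\sqrt{qD}\log^{10}D$ reaches $\pi[(2r)^2e^{2|r|}]\le q$ with probability at least $24/25$.
\end{lem}
\begin{proof}
Let $\zeta=1/2000$, and take $\epsilon$ from Lemma \ref{lem:sweep} for the parameters $K/\zeta$ and $\zeta$. Run Lemma \ref{lem:bulk} with $\zeta\epsilon$. Then run Lemma \ref{lem:sweep} for $R_+$, and then for $R_-$, each time only if its hypotheses hold. By Markov's inequality, they fail each time with probability at most $4\zeta$. At the end, therefore, $\E\min\{1,R_\pm/q\}\le5\zeta$. So both $R_\pm\le q/8$ with probability at least $1-80\zeta$.
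\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Put $K=20/\alpha$, $\tau_i=D^{-i}$ and $L=\lceil\log(1/\delta)/\log D\rceil\le D$. Then $\tau_L\le\delta$, and $|r|\le\tau_{L+2}$ on $\cI$. Initially $Z\le1/\alpha$. The guided run has phases $i=1,\dots,L$, each made of rounds.

Before each round of phase $i$, let $m_*$ be the largest value of $\pi(|r|>\tau_{i+2})$ seen at the start of a round of this phase, the present one included. Put
\[
q=\min\{1,m_*+1/D\},\qquad\ell=\sup\{\ell'\ge0:\pi[(\ell'r)^2e^{\ell'|r|}]\le q\}.
\]
If $Z>K$, abandon the run. If $\ell\ge D/\tau_i$, the phase is complete, and then
\begin{equation}\label{eq:phase}
W\le\tau_i^2/D^2.
\end{equation}
Otherwise the residuals $\ell r$ of the vector $\ell b$ satisfy the standing assumptions and \eqref{eq:tame}. The round applies Lemma \ref{lem:round} to them. We also abandon the run if a phase is incomplete after $\lceil20\log D\rceil$ rounds.

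\emph{Progress.} Consider one round, and note that $q$ does not decrease. With probability at least $24/25$, $\ell/\ell_{\rm new}\le1/2$. In all cases $\ell/\ell_{\rm new}\le\max\{1,\sqrt X\}$, where $X=\pi_{\rm new}[(\ell r)^2e^{\ell|r|}]/q$ has mean at most $1$. By Cauchy--Schwarz,
\[
\E[\ell/\ell_{\rm new}]\le\tfrac12+\tfrac1{25}+\tfrac15<\tfrac34.
\]
Phase $i$ starts with $1/\ell\le D^2\tau_i$. For $i=1$ this follows from $|r|\le1$. For $i>1$ it holds because resetting $q$ divides $\ell$ by at most $\sqrt D$. By Markov's inequality, each phase runs out of rounds with probability at most $D^3(3/4)^{20\log D}\le D^{-2}$. Also, $Z$ ever exceeds $K$ between rounds with probability at most $1/20$.

\emph{Cost.} Let $p_i$ be the initial value of $\pi(\tau_{i+2}<|r|\le\tau_{i-1})$, so that $\sum_ip_i\le3/\alpha$. By \eqref{eq:phase}, the expected value of $\pi(|r|>\tau_{i+2})$ at the start of phase $i$ is at most $p_i+D^{-2}$, counting zero if the phase is not reached. For a nonnegative supermartingale started at $m_0$, the maximal inequality gives $\E\sqrt{\sup_n m_n}\le2\sqrt{m_0}$. So in every round of phase $i$, $\E\sqrt q\le2\sqrt{p_i}+3/\sqrt D$. The total cost, including the final stop, is thus at most
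\[
C\sqrt D\log^{11}D\sum_{i=1}^L\big(\sqrt{p_i}+D^{-1/2}\big)\le C'\sqrt{DL}\log^{11}D=:\kappa,
\]
where $C$ and $C'$ depend only on $\alpha$.

\emph{Removing the guide.} Let $E$ be the event that the final weights, scaled to $w(\cI)=1$, satisfy parts 1 and 3 and have $\Ent(\nu)\le10\kappa$. By \eqref{eq:phase}, \eqref{eq:cost} and Markov's inequality,
\[
\mathbb Q(E)\ge1-\tfrac1{20}-\tfrac1D-\tfrac1{10}-\tfrac1{10}\ge\tfrac12.
\]
Since $\KL(\mathbb Q\|\mathbb P)\le\kappa$, Lemma \ref{lem:facts}(d) gives $\mathbb P(E)\ge e^{-2\kappa-2}$. On $E$, the same inequality gives $\nu(S)\log(|\cI|/|S|)\le10\kappa+1$ for all nonempty $S\subset\cI$. Part 2 follows once $k\ge20\kappa+2+\log(1/\alpha)$, which \eqref{eq:k} ensures.\qed

\subsection{Proof of Theorem \ref{thm:exact}}

After enlarging $C_\alpha$, we may apply Theorem \ref{thm:main} with $k/2$ in place of $k$. Let $\cI$ index the points of $\cH$, and let $\cO=\{j:0<|b^\top x_j|<\delta\}$. By parts 1 and 3, the weight outside $\cI$ is at most $1/D+10/(\alpha\sqrt D)$. So all $4D$ draws lie in $\cH$ with probability at least $\exp(-44\sqrt D/\alpha)$.

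Condition on this event. While the current span has inlier weight at most $1/2$, each draw enlarges it with probability at least $1/2$. Its weight therefore exceeds $1/2$ after at most $2D$ draws in expectation, and within $4D$ draws with probability at least $1/2$. By part 2, it then contains more than $e^{-k}N$ points. The product of the three probabilities is at least $e^{-k}$.

Under the additional hypotheses, a proper subspace of $\cH$ contains fewer than $D\le e^{-k}N$ points, so the span is $\cH$. Distinct hyperplanes are returned on disjoint events, so there are at most $e^k$ of them. A union bound completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:list}}

The list size and the running time follow from the description of Algorithm 2. Note that $m<D$ implies $\delta\ge e^{-D}$. We show by induction that the list contains a vector $\hat b$ within $\rho$ of $\pm b$. This is trivial for $\rho=2$. Suppose it holds for some $\rho>\varepsilon$, and choose the sign of $b$ accordingly.

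The slab $|\hat b^\top x|\le2\rho$ contains $\cI$, and its data points satisfy $|b^\top x_j|\le3\rho$. Apply Theorem \ref{thm:main} to these points and the vector $b/(3\rho)$. With probability at least $e^{-k}$, part 2 holds and $\Omega=\sum_jw_jx_jx_j^\top$ satisfies $b^\top\Omega b\le9\rho^2\delta^2/D$.

Let $\varsigma$ be the $(m+1)$-th smallest eigenvalue of $\Omega$, and choose $\cE\subset\cF\cap b^\perp$ of dimension $m$. By the spread condition and part 2, the inliers with $\|P_\cE x_j\|>\lambda$ have weight at least $1/2$. Hence $m\varsigma\ge\tr(P_\cE\Omega)\ge\lambda^2/2$, and
\[
\|b-P_\cF b\|^2\le b^\top\Omega b/\varsigma\le18\rho^2\delta^2/\lambda^2\le(\rho\lambda/100)^2.
\]
The random point of $\cF$ falls within $\rho\lambda/100$ of $P_\cF b$ with probability $(\lambda/200)^{m+1}$. After normalization it is then within $\rho\lambda/25$ of $b$, so its slab in step 2 contains $\cI$. By the choice of $R$, such a candidate appears at every stage, except with total probability $0.01$.

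Whether or not this candidate is kept, the kept slabs cover more than half of $\cI$. So the slab of some kept vector $c$ contains more than $\alpha|\cI|/4$ inliers. Write $\pm c=b\cos\gamma+n\sin\gamma$, where $n\in b^\perp$ is a unit vector and $\gamma\in[0,\pi/2]$. By the spread condition, one of these inliers has $|n^\top x_j|>\lambda$. Thus $\lambda\sin\gamma\le\rho\lambda/20+\rho\lambda/100$, and $c$ is within $\rho/2$ of $\pm b$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Divide the coordinates into $n=\sqrt D$ blocks of size $n$. The data are the $n^n$ zero-one vectors with exactly one $1$ in each block. Let $b$ range over the same vectors divided by $n$. Each $b^\perp$ contains a fraction $(1-1/n)^n\ge1/4$ of the data, and all nonzero residuals lie in $[1/n,1]$.

Given a subspace $\cV$, let $a_l$ be the fraction of the coordinates of block $l$ that are used by data points in $\cV$. Then $\cV$ contains at most a fraction $\prod_la_l$ of the data, and it is orthogonal to at most a fraction $\prod_l(1-a_l)$ of the vectors $b$. The product of these fractions is at most $4^{-n}$. So for any random subspace, the success probability averaged over $b$ is at most $4^{-n}e^k$. This is less than $e^{-k}$ when $k<n\log2$.\qed

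\section{Algorithmic Contributions}\label{sec:alg}

\subsection{Hyperplane learning via reweighted RANSAC}

\myparagraph{Algorithm 1} Run $\lceil(k+5)e^k\rceil$ independent trials. Keep the hyperplanes among their outputs that contain at least $\alpha N$ points. Assign each point to the kept hyperplanes that contain it, and declare the remaining points outliers.

\subsection{Hyperplane learning via iterative refinement}

Here the reweighting restarts at every scale, and the candidates are pruned in between. This is why the accuracy does not enter the exponent.

\myparagraph{Algorithm 2} Put $R=\lceil e^k(200/\lambda)^{m+1}\log(100\log_2(4/\varepsilon))\rceil$. Start with $\rho=2$ and a list containing one arbitrary unit vector. While $\rho>\varepsilon$:
\begin{enumerate}
\item For each $\hat b$ in the list whose slab $|\hat b^\top x|\le2\rho$ contains data, generate $R$ candidates as follows. Run \textsc{Reweight} on the points of the slab. Let $\cF$ be spanned by eigenvectors of $\sum_jw_jx_jx_j^\top$ for its $m+1$ smallest eigenvalues. Draw a uniform point from the ball of $\cF$ with center $P_\cF\hat b$ and radius $2\rho$, and normalize it.
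\item Scan the candidates. Keep $c$ if its slab $|c^\top x|\le\rho\lambda/20$ contains at least $\alpha N/2$ points outside the slabs already kept.
\item Replace the list by the kept candidates, and halve $\rho$.
\end{enumerate}
Return the final list.

\section{Conclusions}

Any hyperplane that holds a constant fraction of a dataset can be made dominant by a random reweighting, with probability $\exp(-\tilde O(\sqrt D))$ at inverse polynomial precision. This replaces the exponent $D$ of RANSAC by essentially its square root, without dominance or uniformity assumptions. Three questions remain open here: whether general position alone suffices, with neither a margin nor a spread condition; whether $C_\alpha$ can be polynomial in $1/\alpha$; and whether polynomially many points are enough.

\appendix
\section{Standard Results}\label{app}

\begin{lem}\label{lem:facts}
\begin{enumerate}
\item[(a)] For symmetric $D\times D$ matrices $T_i$ and independent standard Gaussians $g_i$,
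$\E\|\sum_ig_iT_i\|\le\sqrt{2\log2D}\,\|\sum_iT_i^2\|^{1/2}$.
\item[(b)] If $g\sim\mathcal N(0,\sigma^2\Id)$ and $\mathcal K=-\mathcal K$, then $\Pr(g\in\beta+\mathcal K)\ge e^{-\|\beta\|^2/(2\sigma^2)}\Pr(g\in\mathcal K)$.
\item[(c)] If $\xi$ is a uniform unit vector in $\R^d$ and $n$ is a fixed one, then $\Pr(\xi^\top n\ge1/2)\ge3^{-d}$.
\item[(d)] For every event $E$, $\KL(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.
\end{enumerate}
\end{lem}

Part (a) is \cite[Theorem 4.1.1]{Tr}. Part (b) follows by averaging the shifted density over $\pm g$. Part (c) holds because $3^d$ balls of radius one centered on the sphere cover it. Part (d) follows from data processing.

\end{document}
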